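# Beyond affine neural SDEs: the infinite-depth limits of sigmoidal residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the infinite-depth limits of the residual network $x_{l+1}=x_l+\phi(W_lx_l+b_l)$ at fixed width at least 3. The activation is sigmoidal (continuous, bounded, odd and non-decreasing), and the parameters are independent centered Gaussians whose weight and bias variances depend arbitrarily on the total depth. Assuming only that the outputs converge in law, we show that the limit is a random translation or, on inputs in general position, comes from a three-parameter family of diffusions. A limit that is continuous in probability and has full support on every finite set of inputs is attainable if and only if $\phi$ is regularly varying at zero with index in $[1/2,1)$. Lipschitz sigmoidal activations give only affine limits, whatever the scaling.

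## 1 Introduction

This work asks how expressive a random residual network can remain when its depth goes to infinity. Peluchetti and Favaro [12] consider shallow residual blocks, a smooth activation $\phi$, and Gaussian parameters with variances proportional to $1/L$, where $L$ is the depth. They obtain a diffusion limit and motivate it as a prior over functions.

As a prior, that limit has a defect. If $\phi''(0)=0$, as for $\tanh$, the limiting equation is linear, so the output is an affine function of the input. If $\phi''(0)\ne0$, some inputs explode before the last layer with positive probability (see Appendix C). We ask whether another scaling or another activation removes the defect without changing the architecture. Our desiderata are that the limiting output: i) exists for all inputs; ii) can approximately fit any finite data set; iii) depends continuously on the input.

For sigmoidal activations and width at least 3 we give an exact answer. The desiderata can be met if and only if $\phi$ has a cusp at the origin, behaving like $\operatorname{sign}(u)|u|^\alpha$ up to a slowly varying factor, with
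$$1/2\le\alpha<1 .$$
Necessity holds over all variance sequences. It assumes neither that the hidden layers converge nor that the limit is a diffusion. We also prove a weaker obstruction for asymmetric activations, and show by an example that monotonicity cannot be dropped.

## 2 Infinite-Depth Limits

### 2.1 Architecture, Parameters and Activations

Fix a width $d$. A network of depth $L$ maps $x_0=x\in\mathbb R^d$ to $F_L(x)=x_L$ through
$$x_{l+1}=x_l+\phi(W_lx_l+b_l),\qquad l=0,\dots,L-1, \tag{1}$$
where $\phi$ acts on each coordinate.

**Assumption 2.1** (Gaussian Parameters, Arbitrary Scaling)**.** *All entries of all $W_l$ and $b_l$ are independent. Weights are $\mathcal N(0,w_L)$ and biases are $\mathcal N(0,s_L)$, for some sequences $w_L,s_L\ge0$.*

**Assumption 2.2** (Sigmoidal Activation)**.** *The function $\phi$ is continuous, bounded, odd, non-decreasing and not identically zero.*

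An *output limit* is a random field $F$ on $\mathbb R^d$ whose finite-dimensional distributions are the limits of those of $F_L$, as $L\to\infty$ through all integers. All statements about $F$ refer to these distributions. We call $F$:

- *flexible* if $(F(x^1),\dots,F(x^N))$ has full support in $\mathbb R^{dN}$ for all $N$ and all distinct $x^1,\dots,x^N$;
- *continuous* if $F(y)\to F(x)$ in probability whenever $y\to x$.

The activation is *regularly varying with index $\alpha$* if it is positive on $(0,\infty)$ and $\phi(yu)/\phi(y)\to u^\alpha$ as $y\downarrow0$, for every $u>0$. This implies $\phi(y)=y^{\alpha+o(1)}$ [4].

### 2.2 Cusp Diffusions

Let $\alpha\in[0,1]$, $\lambda\ge0$ and $c>0$. Put $\psi_\alpha(u)=\operatorname{sign}(u)|u|^\alpha$ and $\hat x=(\sqrt\lambda,x)\in\mathbb R^{d+1}$, and define
$$K(x,y)=c^2\,\mathbb E\big[\psi_\alpha(\langle\xi,\hat x\rangle)\,\psi_\alpha(\langle\xi,\hat y\rangle)\big],\qquad \xi\sim\mathcal N(0,\mathrm I_{d+1}). \tag{2}$$
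The *cusp diffusion* with parameters $(\alpha,\lambda,c)$ moves $N$ inputs jointly according to
$$d\mathbf x_t=\Big(\big[K(x^i_t,x^j_t)\big]_{i,j\le N}\otimes\mathrm I_d\Big)^{1/2}dB_t,\qquad \mathbf x_t=(x^1_t,\dots,x^N_t), \tag{3}$$
where $B$ is a Brownian motion (BM) in $\mathbb R^{dN}$. The case $\alpha=1$ is the driftless limit of [12].

A tuple of inputs is *admissible* if the vectors $\hat x^i$ are non-zero and pairwise non-proportional. For $\lambda>0$ this just means that the inputs are distinct. From an admissible tuple, and from any tuple if $\alpha=1$, equation (3) has a weakly unique, non-explosive solution (Appendix B).

### 2.3 Classification of the Limits

Our first result recovers the diffusion, the scaling and the shape of the activation from convergence of the last layer alone.

**Theorem 2.1.** *Let $d\ge3$ and let Assumptions 2.1 and 2.2 hold. If an output limit $F$ exists, then one of the following holds.*

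*(a) $F(x)=x+\sigma\varepsilon$, for some $\sigma\ge0$ and a single $\varepsilon\sim\mathcal N(0,\mathrm I_d)$.*

*(b) $\phi$ is regularly varying with index $\alpha\in[0,1]$, and $\sqrt L\,\phi(\sqrt{w_L})\to c\in(0,\infty)$. The ratio $s_L/w_L$ is eventually bounded, and converges if $\alpha>0$. For a limit point $\lambda$ of this ratio, $F$ is distributed as the solution of (3) at time 1 on every admissible tuple, and on every tuple if $\alpha=1$.*

*Conversely, let $\phi$ be regularly varying with index $\alpha\in[0,1]$, and let $c,\lambda>0$. There exist variances with $\sqrt L\,\phi(\sqrt{w_L})\to c$ and $s_L/w_L\to\lambda$. For any such variances, $(x_{\lfloor Lt\rfloor})_{t\le1}$ converges in law to the solution of (3), jointly over any finite set of distinct inputs.*

The second result identifies the limits that satisfy the desiderata.

**Theorem 2.2.** *Let $d\ge3$ and let $\phi$ satisfy Assumption 2.2. Some choice of variances in Assumption 2.1 gives a flexible and continuous output limit if and only if $\phi$ is regularly varying with index $\alpha\in[1/2,1)$. More precisely, in case (b) of Theorem 2.1:*

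1. *if $\alpha=1$, then $F$ is a random affine map;*
2. *if $\alpha<1$ and $\lambda>0$, then $F$ is flexible;*
3. *if $\alpha\ge1/2$ and $\lambda>0$, then $F$ is continuous;*
4. *if $\alpha<1/2$, then $F$ fails to be continuous in probability at every $x$ with $\hat x\ne0$.*

For example, all three desiderata are met by
$$\phi(u)=\operatorname{sign}(u)\,|\tanh u|^\alpha,\qquad w_L=\sigma_w^2L^{-1/\alpha},\qquad s_L=\sigma_b^2L^{-1/\alpha},$$
with $1/2\le\alpha<1$ and $\sigma_w,\sigma_b>0$.

In the other direction, a sigmoidal activation with $|\phi(u)|\le C|u|$ cannot have index below 1, so all its output limits are affine. For $\tanh$, a limit other than a translation requires $Lw_L$ and $Ls_L$ to converge, the first to a positive number. The scaling of [12] is therefore the only possible one for $\tanh$.

### 2.4 Asymmetric and Oscillating Activations

Without symmetry, we prove the obstruction for Lipschitz activations under stronger convergence hypotheses, of the kind used in [12]. Let $1_d$ be the vector of ones and $\Pi$ the projection onto its orthogonal complement.

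**Proposition 2.1.** *Let $d\ge4$ and let Assumption 2.1 hold with $w_L,s_L\to0$. Let $\phi$ be continuous, of at most exponential growth, and not identically zero on any neighborhood of 0. Suppose that near 0 it is non-decreasing and satisfies $|\phi(u)|\le C|u|$. Write $\Delta x_l=x_{l+1}-x_l$, and assume that:*

- *$L\,\mathbb E[\Delta x_l\mid x_l]$ and $L\,\mathbb V[\Delta x_l\mid x_l]$ converge uniformly on compacts;*
- *for each input, the variables $\max_{l\le L}\|x_l\|$ are tight.*

*Then $\Pi F$ is affine for any output limit $F$. In particular, $F$ is not flexible.*

This covers ReLU, ELU, GELU, swish, and all activations of [12] with $\phi'(0)>0$. Monotonicity, on the other hand, is essential to both lower bounds.

**Proposition 2.2.** *Let $d\ge3$ and $\phi(u)=\tanh^7(u)\cos(1/u)$, with $\phi(0)=0$. Under Assumption 2.1 with $s_L=L^{-1/7}$ and $w_L=L^{-2/7}$, there is a flexible and continuous output limit. It is given by (3) with*
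$$K(x,y)=\tfrac12\,\mathbb E\Big[Z^{14}\exp\Big(-\frac{\|x-y\|^2}{2Z^4}\Big)\Big],\qquad Z\sim\mathcal N(0,1). \tag{4}$$

This activation is bounded and odd, and has three bounded continuous derivatives. It thus satisfies the regularity assumption of [12].

## 3 Related Work and Conclusions

The closest results are [12] and its extensions. [13] examines degree-one homogeneous activations such as ReLU under power scalings. [14] finds affine kernels when width and depth both diverge. These works start from a prescribed scaling, whereas Theorem 2.1 ranges over all of them.

[5, 8, 11] obtain differential equation limits and critical scalings for smooth or Lipschitz activations, and [2] treats weights correlated across layers. Blocks with a linear map after the nonlinearity [8, 11], or with a second activation [13], can have non-affine limits. Our lower bounds concern the block (1). We know of no earlier classification of its limits.

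Fractional-power activations were studied at infinite width in [17], where the exponent $1/2$ appears in the behavior of gradients. The separation of nearby inputs for $\alpha<1/2$ is the spontaneous stochasticity of rough Brownian flows [3, 10]. Lemma B.1 uses the Lyapunov method of [9], and Lemma B.5 adapts the convergence-of-types argument of extreme value theory [4, 7]. Proposition 2.2 places random Fourier features [15] in a shrinking neighborhood of the origin.

For sigmoidal networks of the form (1) and width at least 3, a flexible infinitely deep prior requires an infinite slope at zero, and continuity limits how sharp that cusp can be. Our proof uses transience of BM and does not cover widths 1 and 2. The results concern the prior, and make no claim about gradient training.

## A Diffusion Limits and Time Changes

We use the following local form of standard results.

**Theorem A.1.** *Let $\mu$ and $\Sigma$ be continuous on an open set $O\subset\mathbb R^n$. Assume either that $\Sigma$ is positive definite on $O$, or that $O=\mathbb R^n$, $\mu=0$ and $\Sigma=\sigma\sigma^\top$ with $\sigma$ Lipschitz. From each $z_0\in O$, the SDE with drift $\mu$ and covariance $\Sigma$ has a weakly unique solution $z_t$ up to the time $\zeta$ by which it has left every compact subset of $O$.*

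*Let $z^L_l$ be Markov chains started at $z_0$ such that, along some sequence of values of $L$ and uniformly on compact subsets of $O$,*
$$L\,\mathbb E[\Delta z\mid z]\to\mu(z),\qquad L\,\mathbb E[\Delta z\,\Delta z^\top\mid z]\to\Sigma(z),\qquad L\,\mathbb E[\|\Delta z\|^4\mid z]\to0 .$$

1. *If $\zeta=\infty$ a.s., then $(z^L_{\lfloor Lt\rfloor})_{t\le1}$ converges in law to $(z_t)_{t\le1}$ in the Skorohod space.*
2. *For every $R$, $\ \liminf\Pr(\max_{l\le L}\|z^L_l\|>R)\ge\Pr(\sup_{t<\zeta\wedge1}\|z_t\|>R)$.*
3. *If $\Sigma$ is positive definite, $O$ is connected and $\zeta=\infty$ a.s., then the law of $z_1$ charges every non-empty open subset of $O$.*

*Proof.* The Lipschitz case follows from [16, Theorem 11.2.3]. In the other case, take a continuous cutoff $0\le\chi\le1$ with compact support in $O$. Replace $\Delta z$ by $\chi\Delta z+\sqrt{(1-\chi^2)/L}\,\varepsilon$, with $\varepsilon$ an independent standard Gaussian vector. The limiting coefficients $\chi\mu$ and $\chi^2\Sigma+(1-\chi^2)\mathrm I$ are bounded and continuous, and the second is uniformly positive definite. Thus [16, Theorems 7.2.1 and 11.2.3] give well-posedness and convergence, and [1, Theorem I.8.5] gives positive probability to every tube around a continuous path from $z_0$. The modified and original processes agree until they leave the interior of $\{\chi=1\}$. Let these sets increase to $O$. □

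Write $\mathbb R^d_*=\mathbb R^d\setminus\{0\}$, with $d\ge3$. For a continuous $a:(0,\infty)\to(0,\infty)$, let $X^a$ be the driftless diffusion on $\mathbb R^d_*$ with covariance $a(\|x\|^2)\mathrm I_d$. It is a time change of a BM $B$ with the same starting point, and its lifetime is
$$\zeta=\int_0^\infty\frac{ds}{a(\|B_s\|^2)}. \tag{5}$$
By transience, $\|X^a_t\|\to\infty$ as $t\uparrow\zeta$.

**Lemma A.1.**

1. *If $a(r)\ge r^\beta$ for some $\beta>1$ and all large $r$, then $\Pr(\zeta<1)>0$ from some starting point.*
2. *If $X^a$ and $X^{\tilde a}$ never explode and have the same law at time 1 from every starting point, then $a=\tilde a$.*

*Proof.* 1. With probability $1-2^{2-d}\ge1/2$, a BM started at $x$ stays outside the ball of radius $\|x\|/2$. For large $\|x\|$, the expectation of $\zeta$ on this event is at most
$$C\int_{\|y\|>\|x\|/2}\|y-x\|^{2-d}\,\|y\|^{-2\beta}\,dy=C'\|x\|^{2-2\beta}.$$
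This tends to zero, and Markov's inequality gives the claim.

2. The semigroup $P_t$ of $X^a$ is symmetric and strongly continuous on $L^2(m)$, where $m(dx)=dx/a(\|x\|^2)$ [6, Theorem 6.2.1]. The same holds for $\tilde a$. With $f(x)=(a/\tilde a)(\|x\|^2)$, the measures $m(dx)P_1(x,dy)$ and $f(x)m(dx)P_1(x,dy)$ are therefore both symmetric. Hence $f(x)=f(y)$ almost everywhere for the first measure, which has full support by Theorem A.1(3). Since $f$ is continuous, it is constant.

Thus $\tilde a=ka$ for some $k>0$, and $P_k=P_1$. Write $P_t=e^{-tH}$ with $H\ge0$ self-adjoint. Full support implies $H\ne0$, so the spectral theorem gives $k=1$. □

## B Proofs of the Main Theorems

In this appendix $d\ge3$ and Assumptions 2.1 and 2.2 hold. The letters $Z,Z'$ denote independent standard normals, and $h_x$ denotes the first coordinate of $W_0x+b_0$. Set $M=\sup|\phi|$ and
$$U(v)=\mathbb E[\phi(\sqrt vZ)^2],\qquad a_L(r)=L\,U(s_L+w_Lr),\qquad K_L(x,y)=L\,\mathbb E[\phi(h_x)\phi(h_y)].$$
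Also set $\phi_L(u)=\sqrt L\,\phi(\sqrt{w_L}\,u)$ and $\lambda_L=s_L/w_L$, with $\lambda_L=\infty$ if $w_L=0$.

The function $U$ is non-decreasing, and positive on $(0,\infty)$. The joint increments of $N$ inputs are centered with covariance $L^{-1}[K_L(x^i,x^j)]\otimes\mathrm I_d$, and $K_L(x,x)=a_L(\|x\|^2)$.

We first note that
$$\mathbb E[\phi(\sqrt vZ)^4]=o(U(v))\qquad(v\downarrow0). \tag{6}$$
Indeed, given $\epsilon>0$, choose $0<u_1<u_2$ with $0<\phi(u_1)\le\phi(u_2)\le\epsilon$. The left side is at most $\epsilon^2U(v)+M^4\Pr(\sqrt v|Z|>u_2)$. This probability is negligible compared with $\Pr(\sqrt v|Z|>u_1)\le U(v)/\phi(u_1)^2$.

**Lemma B.1.** *There is $R_0=R_0(d,M)\ge1$ such that, for all variances and all $\|x_0\|\ge R\ge R_0$,*
$$\Pr\big(\|x_l\|\le R\text{ for some }l\big)\le(R/\|x_0\|)^{1/2}.$$
*Consequently, for any input, tightness of $x_L$ implies tightness of $\max_{l\le L}\|x_l\|$.*

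*Proof.* Let $f(x)=\min(1,\|x\|^{-1/2})$. At $x$, the increment $\Delta x$ has i.i.d. centered coordinates of some variance $V$, and $\mathbb E\|\Delta x\|^3\le d^{3/2}MV$. For large $\|x\|$, Taylor's formula gives
$$\mathbb E f(x+\Delta x)-f(x)\le V\Big(-\tfrac14\big(d-\tfrac52\big)\|x\|^{-5/2}+C_{d,M}\|x\|^{-7/2}\Big)\le0 .$$
So $f(x_l)$ is a supermartingale until $x_l$ enters the ball of radius $R$, where $f\ge R^{-1/2}$. This proves the bound. By the strong Markov property, $\Pr(\|x_L\|>R)\ge\frac12\Pr(\max_l\|x_l\|>4R)$. □

**Lemma B.2.** *If $F_L(x)$ is tight for every $x$, then*
$$\sup_La_L(r)<\infty\quad\text{for every }r\ge0. \tag{7}$$

*Proof.* Otherwise, by monotonicity, $a_L(R^2)\to\infty$ along a subsequence for some $R\ge R_0$. Start from $\|x_0\|=4R$, fix $R'>4R$, and let $\tau$ be the exit time from $\{R<\|x\|\le R'\}$. Before $\tau$, the conditional mean of $\|x_l\|^2$ increases by at least $d\,a_L(R^2)/L$ per step. Hence
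$$d\,a_L(R^2)\Pr(\tau>L)\le(R'+M\sqrt d)^2 ,$$
and $\Pr(\tau\le L)\to1$. An inward exit has probability at most $1/2$ by Lemma B.1. So $\liminf\Pr(\max_l\|x_l\|>R')\ge1/2$ along the subsequence, for every $R'$. This contradicts the tightness given by Lemma B.1. □

Condition (7) forces $s_L,w_L\to0$. By (6), it then gives the fourth-moment condition of Theorem A.1 for any number of inputs.

**Lemma B.3.** *Under (7), every subsequence has a further subsequence along which $a_L$ converges locally uniformly on $(0,\infty)$ to a continuous non-decreasing function $a$, and one of the following holds.*

*(I) $a\equiv0$.*

*(II) $\lambda_L\to\infty$, and $a$ is positive and either constant or of at least exponential growth.*

*(III) $\lambda_L\to\lambda<\infty$, $\phi_L$ converges pointwise to some $\psi$, and $a(r)=\mathbb E[\psi(\sqrt{\lambda+r}\,Z)^2]$ is positive and analytic. Moreover,*
$$K_L(x,y)\to\mathbb E\big[\psi(\langle\xi,\hat x\rangle)\psi(\langle\xi,\hat y\rangle)\big] \tag{8}$$
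*locally uniformly on $\{\hat x,\hat y\ne0\}$, and on all of $\mathbb R^{2d}$ if $\psi$ is continuous.*

*Proof.* We may assume that $\lambda_L$ converges in $[0,\infty]$. If $w_L=0$ infinitely often, those $a_L$ are constant and (I) or (II) holds. So let $w_L>0$.

Suppose $\lambda_L\to\infty$. By Hölder's inequality, $\sqrt{2\pi v}\,U(v)=\int\phi(u)^2e^{-u^2/2v}du$ is log-convex in $1/v$. Put $r_L=r/(1-r/\lambda_L)$. Then $1/(s_L+w_Lr_L)=(1-r/\lambda_L)/s_L$ is affine in $r$, so
$$r\mapsto(1-r/\lambda_L)^{-1/2}\,a_L(r_L)$$
is log-convex on $(0,\lambda_L)$. These convex functions are locally uniformly bounded. A subsequence therefore converges locally uniformly to a log-convex $a$, and $a_L\to a$ because $r_L\to r$ locally uniformly. A finite log-convex function on $(0,\infty)$ is either zero or positive everywhere. If it is non-decreasing and not constant, it grows at least exponentially.

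Suppose $\lambda_L\to\lambda<\infty$. For every $t>0$, monotonicity gives
$$\phi_L(u)^2\Pr(\sqrt tZ>|u|)\le L\,U(w_Lt)\le a_L(t).$$
Thus $|\phi_L(u)|\le C_\delta e^{\delta u^2}$ for every $\delta>0$, uniformly in $L$. By Helly's theorem a subsequence converges pointwise to an odd non-decreasing $\psi$. Also $\phi_L(u_L)\to\psi(u)$ whenever $u_L\to u$ and $\psi$ is continuous at $u$. Dominated convergence, applied along arbitrary sequences $x_L\to x$ and $y_L\to y$, proves (8). If $\psi\equiv0$ we are in case (I). Otherwise $a$ is positive, and it is analytic because Laplace transforms are. □

**Lemma B.4.** *Let $g=\phi|\phi|$. In case (I), and in case (II) with $a$ constant, $L\,\mathbb E|g(h_x)-g(h_0)|\to0$ and $K_L(x,y)\to a$, uniformly for bounded $x,y$.*

*Proof.* Since $(\phi(p)-\phi(q))^2\le2|g(p)-g(q)|$, the second claim follows from the first by Cauchy–Schwarz. The first is immediate in case (I).

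In case (II), write $b=h_0\sim\mathcal N(0,s_L)$ and fix $k\ge1$ and $\eta\ge0$. Then
$$\Pr(|b-t|\le\eta)\le\begin{cases}\eta/\sqrt{s_L}, & |t|\le k\eta,\\[2pt] \frac2k\Pr(b+k\eta>|t|), & |t|>k\eta.\end{cases}$$
The second bound holds because the density of $b$ decreases on $[|t|-k\eta,|t|+\eta]$. Integrating against the measure $dg(t)$ gives
$$\mathbb E[g(b+\eta)-g(b-\eta)]\le\frac{2\eta}{\sqrt{s_L}}\,\phi(k\eta)^2+\frac4k\,\mathbb E[\phi(b+k\eta)^2].$$
Now take $\eta=|h_x-h_0|$, which is independent of $b$ and distributed as $\sqrt{w_L}\|x\||Z|$. For the first term, use $\mathbb E[|Z|f(Z)]\le\sqrt2\,\mathbb E[f(\sqrt2Z)]$, valid for $f\ge0$. For the second, use the symmetry of $b$. For $\|x\|\le R$ we obtain
$$L\,\mathbb E|g(h_x)-g(h_0)|\le2R\sqrt{2/\lambda_L}\;a_L(2k^2R^2)+\frac4k\,a_L(k^2R^2).$$
The right side tends to $4a/k$, and $k$ is arbitrary. □

**Lemma B.5.** *Suppose that $\lambda_L$ is eventually bounded, and that $a_L\to a$ on $(0,\infty)$ along the full sequence, with $0<a<\infty$. Then either $a$ grows exponentially, or there are $\alpha\ge0$ and $c>0$ such that:*

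- *$\phi_L\to c\psi_\alpha$ pointwise, and $\phi$ is regularly varying with index $\alpha$;*
- *$a(r)=C(\lambda+r)^\alpha$ for some $C>0$ and $\lambda\ge0$, and $\lambda_L\to\lambda$ if $\alpha>0$.*

*Proof.* Condition (7) holds, and $a$ is analytic by Lemma B.3. If $a$ is constant, set $\alpha=0$.

Otherwise $a$ is strictly increasing. Choose a non-degenerate compact interval $J\subset(0,\infty)$ on which $a'>0$. For $t$ near 1, the function $\rho_t(r)=a^{-1}(a(r)/t)$ is defined on $J$. Put $L'=\lfloor tL\rfloor$ and
$$\ell_L(r)=\frac{s_{L'}+w_{L'}r-s_L}{w_L}. \tag{9}$$
Then $L\,U(s_L+w_L\ell_L(r))=(L/L')\,a_{L'}(r)\to a(\rho_t(r))$. Comparing with $a_L(\rho_t(r)\pm\epsilon)$ and using the monotonicity of $U$ gives $\ell_L(r)\to\rho_t(r)$ on $J$.

Each $\ell_L$ is affine. Hence $\rho_t$ is affine on $J$, and so is $-\partial_t\rho_t|_{t=1}=a/a'$. The identity $a(r)=(p+qr)a'(r)$ extends to $(0,\infty)$ by analyticity, and forces $p+qr>0$ there. If $q=0$, then $a$ grows exponentially. Otherwise $a(r)=C(\lambda+r)^\alpha$, with $\alpha=1/q>0$ and $\lambda=p/q\ge0$.

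In the latter case $\ell_L(r)\to t^{-1/\alpha}(\lambda+r)-\lambda$ on $J$, hence on $\mathbb R$. Comparing slopes and values at $r=-\lambda$ gives
$$\lambda_L-\lambda=t^{-1/\alpha}(\lambda_{L'}-\lambda)+o(1).$$
Take $t>1$. The finite number $\limsup|\lambda_L-\lambda|$ is at most $t^{-1/\alpha}$ times itself, so $\lambda_L\to\lambda$.

Whether $\alpha=0$ or $\alpha>0$, every subsequential limit $\psi$ in (III) now satisfies $\mathbb E[\psi(\sqrt vZ)^2]=Cv^\alpha$ for large $v$. Uniqueness of Laplace transforms, oddness and monotonicity give $\psi=c\psi_\alpha$, where $c^2\,\mathbb E|Z|^{2\alpha}=C$. So $\phi_L\to c\psi_\alpha$ along the full sequence.

Finally, let $\epsilon_L=\sqrt{w_L}$, which is eventually positive and tends to 0. For small $y>0$, let $L$ be the last index with $\epsilon_L\ge y$. Then $L\to\infty$ as $y\downarrow0$, and for $u>0$
$$\frac{\phi(\epsilon_{L+1}u)}{\phi(\epsilon_L)}\le\frac{\phi(yu)}{\phi(y)}\le\frac{\phi(\epsilon_Lu)}{\phi(\epsilon_{L+1})}.$$
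Both bounds tend to $u^\alpha$. □

For $\alpha=1$ we have $K(x,y)=c^2(\lambda+\langle x,y\rangle)$. Equation (3) is then the joint motion of the linear SDE
$$dx_t=c\,\big(dB^W_t\,x_t+\sqrt\lambda\,dB^b_t\big), \tag{10}$$
where $B^W$ and $B^b$ are independent matrix and vector BMs. This is the Lipschitz case of Theorem A.1. The next lemma handles $\alpha<1$.

**Lemma B.6.** *Let $K$ be a kernel that is continuous on $\{\hat x,\hat y\neq0\}$, satisfies $K(x,x)\le C(1+\|x\|^2)$, and has positive definite matrices on admissible tuples. Then the solution of (3) from an admissible tuple exists and remains admissible for all times. The kernels (2) with $\alpha<1$ satisfy these hypotheses.*

*Proof.* For (2), continuity and growth are clear. Suppose that $\sum_i\gamma_i\psi_\alpha(\langle\xi,\hat x^i\rangle)=0$ a.s. The identity then holds everywhere off the hyperplanes $(\hat x^i)^\perp$, which are distinct. Near a point lying only on the $j$-th hyperplane, the other terms are smooth, while $\psi_\alpha$ is not Lipschitz on any punctured neighborhood of 0. So $\gamma_j=0$ for every $j$, which proves positive definiteness.

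Apply Theorem A.1 on the open set of admissible tuples. The Burkholder and Gronwall inequalities give
$$\mathbb E\sup_{t<\zeta\wedge T}\|x^i_t\|^4\le C_T(1+\|x^i_0\|^4). \tag{11}$$
On $\{\zeta<\infty\}$ the quadratic variations are therefore finite, and the tuple converges to a non-admissible one. No $\hat x^i$ can vanish there. This is trivial if $\lambda>0$, and otherwise $x^i$ is a time-changed BM, which avoids 0.

It remains to consider a pair $x_t,y_t$. Let
$$G=\|\hat x\wedge\hat y\|^2=\|\hat x\|^2\|\hat y\|^2-\langle\hat x,\hat y\rangle^2 .$$
Write $dx=\sum_{k=1}^2p_k\,dB^k$ and $dy=\sum_{k=1}^2q_k\,dB^k$, with scalar coefficients and independent $d$-dimensional BMs. Regard the BMs as lying in $\{0\}\times\mathbb R^d$, with basis $e_1,\dots,e_d$. The Itô correction to $\hat x\wedge\hat y$ vanishes by antisymmetry, so
$$d(\hat x\wedge\hat y)=\sum_kz_k\wedge dB^k,\qquad z_k=q_k\hat x-p_k\hat y .$$
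Put
$$Q=\sum_k\|z_k\|^2=K(y,y)\|\hat x\|^2-2K(x,y)\langle\hat x,\hat y\rangle+K(x,x)\|\hat y\|^2 .$$
We have $\sum_j\|z\wedge e_j\|^2\ge(d-1)\|z\|^2$, and the map $e\mapsto z\wedge e$ has norm at most $\|z\|$. Since $d\ge3$,
$$\text{drift of }G\ \ge\ 2Q,\qquad d[G]_t/dt\ \le\ 4GQ. \tag{12}$$
Hence $\log G$ is a continuous local martingale plus a non-decreasing process. A continuous local martingale cannot tend to $-\infty$, so $G$ cannot tend to 0. Thus $\zeta=\infty$. □

*Proof of Theorem 2.1.* Suppose that $F$ exists. Then (7) holds by Lemma B.2. Let $a$ be a subsequential limit from Lemma B.3.

If $a\equiv0$, Theorem A.1 gives $F(x)=x$. If $a$ is positive, apply Theorem A.1(2) on $\mathbb R^d_*$. Together with the tightness from Lemma B.1, it shows that $X^a$ has $\Pr(\zeta<1)=0$ from every point. By the Markov property, $X^a$ never explodes. So for $x\ne0$, $F(x)$ has the law of $X^a_1$ started at $x$, which has full support.

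These two possibilities exclude each other, and Lemma A.1(2) shows that $F$ determines $a$. Hence $a_L\to a$ along the full sequence. By Lemma A.1(1), $a$ cannot eventually dominate $r^\beta$ for any $\beta>1$.

If $a\equiv0$, or if (II) occurs along some subsequence, then $a$ is constant. Lemma B.4 and Theorem A.1 give case (a), with $\sigma^2=a$.

Otherwise $\lambda_L$ is eventually bounded. Lemma B.5 applies, and the growth restriction excludes both exponential growth and $\alpha>1$. Along a subsequence with $\lambda_L\to\lambda$, (8) shows that $K_L$ converges to the kernel (2). Theorem A.1, with Lemma B.6 or (10), gives case (b).

For the converse, $\phi$ is continuous and vanishes only at 0. So suitable $w_L$ exist, and they tend to 0. Regular variation gives $\phi_L\to c\psi_\alpha$. Together with boundedness and monotonicity, it also gives $\phi(2y)\le C\phi(y)$ for all $y>0$. The functions $|\phi_L|$ are therefore dominated by one polynomial. Hence (7) and (8) hold along the full sequence, and Theorem A.1 applies as before. □

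*Proof of Theorem 2.2.* Translations and affine maps are not flexible. The equivalence therefore follows from Theorem 2.1 and statements 1–4, which we now prove.

*Statement 1.* The solution of (10) is affine in its initial value.

*Statement 2.* The tuples of distinct points form a connected, dense, open subset of $\mathbb R^{dN}$. Apply Lemma B.6 and Theorem A.1(3).

*Statement 3.* Let $\omega(t)=t\log(e+1/t)$, which is increasing and concave. With $\delta=\|x-y\|$, we claim that
$$S(x,y):=K(x,x)+K(y,y)-2K(x,y)\le C\,\omega(\delta^2). \tag{13}$$
If $\delta>\sqrt\lambda/2$, this follows from $|\psi_\alpha(p)-\psi_\alpha(q)|\le2|p-q|^\alpha$.

Otherwise write $\hat y=(1+\kappa)\hat x+z$ with $z\perp\hat x$. Then $\|z\|\le\delta$ and $|\kappa|\le\delta/\|\hat x\|\le1/2$. Let $H=(1+\kappa)\langle\xi,\hat x\rangle$ and $\eta=\langle\xi,z\rangle$, which are independent. By homogeneity, $\psi_\alpha(H)-\psi_\alpha(\langle\xi,\hat x\rangle)$ has $L^2$ norm at most $C|\kappa|\|\hat x\|^\alpha\le C\delta$. Treating $|H|\ge2|\eta|$ and $|H|<2|\eta|$ separately, and then using $\alpha\ge1/2$, we get
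$$|\psi_\alpha(H+\eta)-\psi_\alpha(H)|^2\le C\eta^2(|H|+|\eta|)^{2\alpha-2}\le C\eta^2\Big(1+\frac1{|H|+|\eta|}\Big).$$
The variance of $H$ is at least $\lambda/4$, so its density is uniformly bounded. Integrating over $H$ gives at most $C\omega(\eta^2)$. Jensen's inequality then proves (13).

Now $m(t)=\mathbb E\|x_t-y_t\|^2$ satisfies $m'(t)=d\,\mathbb E S(x_t,y_t)\le C\omega(m(t))$. Since $\int_0^1dt/\omega(t)=\infty$, we have $m(1)\to0$ as $m(0)\to0$.

*Statement 4.* Use $G$ and $Q$ from Lemma B.6. Let $\theta\in(0,\pi)$ be the angle between $\hat x$ and $\hat y$, and put $h=\|\hat x\|Z$ and $h'=\|\hat y\|(Z\cos\theta+Z'\sin\theta)$. Then
$$Q=c^2\,\mathbb E\big\|\psi_\alpha(h')\hat x-\psi_\alpha(h)\hat y\big\|^2\ge c^2\|\hat x\|^2\,\mathbb E\,\mathbb V[\psi_\alpha(h')\mid Z].$$
The event $|Z|\le\sin\theta$ has probability at least a constant times $\sin\theta$. On it, the conditional variance is at least
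$$(\|\hat y\|\sin\theta)^{2\alpha}\min_{|u|\le1}\mathbb V[\psi_\alpha(u+Z')],$$
and this minimum is positive. Since $G=\|\hat x\|^2\|\hat y\|^2\sin^2\theta$, we obtain $Q\ge c_1G^{\alpha+1/2}$, with $c_1>0$, while $\|\hat x\|$ and $\|\hat y\|$ remain in a compact subset of $(0,\infty)$.

Set $p=1/2-\alpha\in(0,1/2]$. By (12) and Itô's formula, the drift of $G^p$ is at least $2p^2G^{p-1}Q$. It is always non-negative, and it is at least $2p^2c_1$ in the region just described.

Fix $x$ with $\hat x\ne0$, and let $y\to x$ with $(x,y)$ admissible. Let $\tau$ be the first time that $x_t$ or $y_t$ leaves the ball of radius $\|\hat x\|/2$ around $x$. By Doob's inequality, $\mathbb E[\tau\wedge1]\ge c_2>0$ for all $y$ close to $x$. By (11), $\sup_{t\le1}G_t^p$ is bounded in $L^2$, uniformly in such $y$. Therefore
$$\mathbb E[G_1^p]\ge2p^2c_1c_2 .$$
If $F(y)\to F(x)$ in probability, then $G_1^p\to0$ in probability, and hence in mean. This is a contradiction. □

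## C Proofs of the Propositions

*Proof of Proposition 2.1.* Define $U$, $a_L$ and $K_L$ as before, and let $\mu_L(r)=L\,\mathbb E[\phi(\sqrt{s_L+w_Lr}\,Z)]$. By hypothesis, $\mu_L\to\mu$ and $a_L\to a$ locally uniformly.

Choose $\delta$ such that $\phi$ is non-decreasing on $[-\delta,\delta]$. Let $\bar\phi$ be the continuous function that equals $\phi$ there and is constant on each side. We have $U(v)\ge c_0\Pr(\delta/2<\sqrt vZ<\delta)$ for some $c_0>0$. So, for each $k$,
$$\mathbb E\big[e^{k\sqrt v|Z|};\ \sqrt v|Z|>\delta\big]=o(U(v))\qquad(v\downarrow0).$$
All limiting coefficients may therefore be computed with $\bar\phi$. The function
$$\tilde\phi(u)=\operatorname{sign}(u)\sqrt{\big(\bar\phi(u)^2+\bar\phi(-u)^2\big)/2}$$
is sigmoidal, has the same $U$ as $\bar\phi$, and satisfies $\bar\phi^2\le2\tilde\phi^2$. So the fourth-moment condition holds by (6), and Lemmas B.3–B.5 apply to $\tilde\phi$.

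If $a$ is positive, the one-input limit has drift $\mu(\|x\|^2)1_d$ and covariance $a(\|x\|^2)\mathrm I_d$. Its projection $\Pi x_t$ is a BM in dimension $d-1\ge3$, run at speed $a(\|x_t\|^2)\ge a(\|\Pi x_t\|^2)$. If $\Pi x_0\ne0$, the process stays away from 0, and its lifetime is at most the integral (5) in dimension $d-1$. Tightness, Theorem A.1(2) and Lemma A.1(1) thus give the same growth restriction on $a$ as in the proof of Theorem 2.1. The same two cases result.

*Case 1: Lemma B.4 applies along a subsequence.* With $\bar g=\bar\phi|\bar\phi|$ and $\tilde g=\tilde\phi|\tilde\phi|$, we have $2\tilde g(u)=\bar g(u)-\bar g(-u)$. Hence $|\bar g(p)-\bar g(q)|\le2|\tilde g(p)-\tilde g(q)|$, and $L\,\mathbb E(\phi(h_x)-\phi(h_y))^2\to0$ locally uniformly. The martingale $\Pi(x_l-y_l)$ then has conditional variances $o(1/L)$ on compacts. Tightness gives $\Pi(F(x)-F(y))=\Pi(x-y)$.

*Case 2: Lemma B.5 applies with $\alpha\le1$.* Since $|\tilde\phi(u)|\le C|u|$ near 0, we have $\alpha=1$. Let $\psi$ be a subsequential pointwise limit of $\sqrt L\,\bar\phi(\sqrt{w_L}\,\cdot)$. Then
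$$\mathbb E[\psi(\sqrt{\lambda+r}\,Z)]=\lim\mu_L(r)/\sqrt L=0\qquad(r>0).$$
By uniqueness of Laplace transforms, $\psi$ is odd almost everywhere. Comparison with $\tilde\phi$ gives $\psi(u)=cu$, so $K_L(x,y)\to c^2(\lambda+\langle x,y\rangle)$.

With $\ell_L$ as in (9), we have $\mu_{L'}(r)=(L'/L)\,\mu_L(\ell_L(r))$. In the limit, $\mu(r)=t\,\mu((\lambda+r)/t-\lambda)$ for each $r>0$ and all $t$ near 1. So $\mu(r)/(\lambda+r)$ is locally constant, and $\mu(r)=\beta(\lambda+r)$ for some $\beta$.

If $\beta\ne0$, the limit is a time change of $x_0+cB_s+\beta s1_d$, with $B_0=0$. Its lifetime is
$$\zeta=\int_0^\infty\frac{ds}{\lambda+\|x_0+cB_s+\beta s1_d\|^2}.$$
For $x_0=R\beta1_d$, this tends to 0 a.s. as $R\to\infty$, because $B_s=o(s)$. Some input therefore explodes before time 1 with positive probability, which contradicts tightness by Theorem A.1(2). So $\beta=0$, the limit is (10), and $F$ is affine. □

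The last time change also applies to the SDE of [12] when $\phi''(0)\ne0$ and $\sigma_w>0$. It proves the explosion mentioned in the introduction.

*Proof of Proposition 2.2.* Let $\epsilon=L^{-1/14}$, so that $h_x=\epsilon Z+\epsilon^2\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\mathrm I_d)$ independent of $Z$. If $x_L\to x$, then $1/h_{x_L}-1/(\epsilon Z)\to-\langle\xi,x\rangle/Z^2$ a.s. Hence
$$\sqrt L\,\phi(h_{x_L})-Z^7\cos\Big(\frac1{\epsilon Z}-\frac{\langle\xi,x\rangle}{Z^2}\Big)\to0$$
a.s., and also in $L^4$, since both terms are dominated by a polynomial in $|Z|$ and $\|\xi\|$. The increments are centered, and the fourth-moment condition follows. For $x_L\to x$ and $y_L\to y$,
$$K_L(x_L,y_L)=\tfrac12\,\mathbb E\Big[Z^{14}\cos\frac{\langle\xi,x-y\rangle}{Z^2}\Big]+\tfrac12\,\mathbb E\Big[Z^{14}\cos\Big(\frac2{\epsilon Z}-\frac{\langle\xi,x+y\rangle}{Z^2}\Big)\Big]+o(1).$$
The first term is (4). The second tends to 0 by the Riemann–Lebesgue lemma, because $1/Z$ has a density.

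The kernel (4) is a mixture of Gaussian kernels. It is therefore bounded, continuous, and positive definite on distinct points. Lemma B.6, applied with $\lambda=1$, and Theorem A.1 give convergence and flexibility. Finally, $S(x,y)\le\frac12\mathbb E[Z^{10}]\,\|x-y\|^2$, so continuity follows as in statement 3 of Theorem 2.2. □
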